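\documentclass[conference]{IEEEtran}

\usepackage[cmex10]{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cB}{\mathcal{B}}
\allowdisplaybreaks

\begin{document}
\title{Lattice Alignment Achieves the Sum Capacity of the Gaussian X Channel in a High-Power Part of the Mixed Interference Regime}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the mixed interference regime of the Gaussian X channel, one receiver hears both transmitters at least as well as the other does. We ask exactly how much sum rate can be gained by also serving the weaker receiver. The sum capacity is determined in closed form on an explicit unbounded set of gains and powers with nonempty interior. This set requires one very weak link and very high powers. The optimal strategy aligns two messages on a lattice at the stronger receiver and dirty paper codes a third. Its advantage over multiple access transmission is unbounded on this set. The converse covers arbitrary codes with all four messages. If only the three messages used by the strategy are present, the same formula is the sum capacity on a much larger set, which includes moderate powers.
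\end{abstract}

\section{Introduction and problem statement}
Consider the real Gaussian X channel
\begin{align}
Y_1&=X_1+aX_2+Z_1,\\
Y_2&=bX_1+X_2+Z_2,
\end{align}
with white Gaussian noises of unit variance and average power constraints $P_1,P_2>0$. Transmitter $k$ has a message $W_{ik}$ of rate $R_{ik}$ for receiver $i$, and the four messages are independent. Let $C_{sum}$ be the sum capacity. In the mixed interference region ${\cal R}_1=\{a^2\ge1,\ b^2\le1\}$, receiver 1 is the stronger receiver for both transmitters. Using the network as a multiple access channel (MAC) to that receiver gives
\begin{equation}
R_{MAC,1}=\tfrac12\ln(1+P_1+a^2P_2).
\end{equation}
The other mixed region is ${\cal R}_2=\{a^2\le1,\ b^2\ge1\}$.

Huang, Cadambe and Jafar \cite{HCJ} found $C_{sum}$ in the noisy interference regime, where two messages and Gaussian codebooks suffice. Interference alignment is known to increase the degrees of freedom of X channels \cite{MMK,JS,MGMK}. Niesen and Maddah-Ali \cite{NM} used it to approximate $C_{sum}$ within a constant gap, outside an outage set of gains. We know of no Gaussian X channel for which an alignment strategy that beats Gaussian codebooks has been shown to achieve $C_{sum}$ exactly.

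In ${\cal R}_1$, Sridhar and Bhashyam \cite[Thm.~2]{SB} showed that rate splitting with independent Gaussian codebooks gives no more than $R_{MAC,1}$. The closest earlier work is that of Praneeth Kumar and Bhashyam \cite{KB}. They proved three upper bounds on $C_{sum}$ and used them to find where $R_{MAC,1}$ is nearly optimal. The only one valid in all of ${\cal R}_1$ is
\begin{equation}
C_U^C=R_{MAC,1}+\tfrac12\ln(1+b^2P_1).
\end{equation}
This bound allows $W_{21}$ to use the weak link at full capacity, at no cost to the other messages. We ask: \emph{when the weak link is worth using, what exactly does it cost?}

Assume $a^2\ge1$ and $b\ne0$, and define
\begin{equation}\label{eq:RAL}
R_{AL}=\frac12\ln\frac{a^2(1+b^2P_1)(1+b^2P_1+P_2)}{1-b^2+a^2b^2(1+b^2P_1)}.
\end{equation}
We prove the following.
\begin{enumerate}
\item $C_{sum}=R_{AL}$ whenever
\begin{equation}\label{eq:region}
\begin{aligned}
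|b|P_1&\ge500\,a^2(1+b^2P_1)^3,\\
a^2b^2P_2&\ge1080\,(1+b^2P_1)^2
\end{aligned}
\end{equation}
(Theorem~\ref{thm:four}). There is no outage set and no arithmetic condition on the gains. The constants are not optimized, and they force $P_1$ above 65~dB.
\item On this set, $R_{MAC,1}<C_{sum}<C_U^C$, and $C_{sum}-R_{MAC,1}$ is unbounded (Section~\ref{sec:compare}).
\item Let $C_3$ be the sum capacity when $W_{12}$ is absent and all four links are kept. Then $C_3=R_{AL}$ under the much weaker conditions (\ref{eq:ach}) and (\ref{eq:three}) (Theorem~\ref{thm:three}).
\item By symmetry, $C_{sum}$ is also determined in a second part of ${\cal R}_1$ and in two parts of ${\cal R}_2$ (Section~\ref{sec:sym}).
\end{enumerate}

The strategy is built from known parts: compute-and-forward \cite{NG}, dirty paper coding \cite{CostaDPC}, and the scaled lattices of Zhu and Gastpar \cite{ZG}, who combined these techniques for many-to-one channels. The converse follows Polyanskiy and Wu \cite{PW} in applying Talagrand's inequality to interference. It also uses stability of the log-Sobolev inequality, in the spirit of \cite{FIL,ELS}; we prove the version we need. The step that removes $W_{12}$ is Lemma~\ref{lem:decode}. It is a quantitative relative of the observation of Bustin, Poor and Shamai \cite{BPS} that a receiver decoding a code of maximal rate must also be able to resolve its interference.

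\section{Sum capacity in Region ${\cal R}_1$}
We use the following parameters throughout:
\begin{equation}\label{eq:par}
\begin{gathered}
q=b^2P_1,\qquad v=1+q,\qquad N=a^2v,\\
P_A=N-1,\qquad P_B=P_1-P_A,\\
p=b^2P_A,\qquad d=b^2P_B=q-p,\\
\mu=\frac{P_2}{P_2+v},\qquad t=a^2b^2(v+P_2).
\end{gathered}
\end{equation}
In these terms,
\begin{equation}\label{eq:RAL2}
R_{AL}=\frac12\ln\frac{N(v+P_2)}{1+p}=\frac12\ln\frac{vt}{b^2(1+p)}.
\end{equation}
From now on, signals are vectors in $\mathbb R^n$, where $n$ is the block length. We write $|\cdot|$ for the Euclidean norm and $\|X\|^2=\E|X|^2$.

\subsection{Alignment strategy and its sum rate}
\begin{theorem}\label{thm:ach}
If $a^2\ge1$, $b\ne0$ and
\begin{equation}\label{eq:ach}
\mu P_B(1+p)\ge a^2v^2,
\end{equation}
then $C_{sum}\ge C_3\ge R_{AL}$.
\end{theorem}
\begin{IEEEproof}
Transmitter 1 sends $X_1=A+B$. Here $B$ has power $P_B$ and carries $W_{21}$, and $A$ has power $P_A$ and carries $W_{11}$. The vectors $\mu B$ and $aX_2$ lie in translates of one lattice. Receiver 1 decodes and subtracts their sum. This leaves the interference $(1-\mu)B$, against which $A$ is dirty paper coded.

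\emph{Codebooks.} Let $c=P_A/N$. Give each message a power $\pi_i$ and an error variance $\sigma_i$:
\begin{align*}
\pi_{22}&=a^2P_2, & \sigma_{22}&=\mu N,\\
\pi_{21}&=\mu^2P_B, & \sigma_{21}&=\mu^2P_B(1+p)/v,\\
\pi_{11}&=P_A, & \sigma_{11}&=c.
\end{align*}
Condition (\ref{eq:ach}) implies $P_B>0$ and $\sigma_{21}\ge\sigma_{22}$. The three ratios $\pi_i/\sigma_i$ are $(v+P_2)/v$, $v/(1+p)$ and $N$. Thus $\sum_i\frac12\ln(\pi_i/\sigma_i)=R_{AL}$. Fix a small $\eta>0$ and rates
\[
R_i<\tfrac12\ln\frac{\pi_i}{(1+2\eta)\sigma_i}.
\]

Let $\cB(s)$ be the centered ball of radius $\sqrt{ns}$. Siegel's theorem \cite{Siegel} states that, for a Haar-random lattice of fixed covolume, the expected number of nonzero lattice points in a set is its volume divided by the covolume. Draw independent such lattices $\Lambda$ and $\Lambda'$, with covolumes equal to the volumes of $\cB((1+2\eta)\sigma_{22})$ and $\cB((1+2\eta)\sigma_{11})$, respectively.

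Let $\Pi_{22}$ and $\Pi_{21}$ be independent uniform translates of $\Lambda$, and let $\Pi_{11}$ be a uniform translate of $\Lambda'$. Thin $\Pi_{21}$ by keeping each point independently with probability $(\sigma_{22}/\sigma_{21})^{n/2}$. Label each point of $\Pi_i$ with an independent uniform value of $W_i$.

\emph{Encoding.} For $i=22,21$, choose $T_i$ uniformly among the points of $\Pi_i\cap\cB(\pi_i)$ labeled $W_i$. Put $X_2=T_{22}/a$ and $B=T_{21}/\mu$. Choose $T_{11}$ in the same way from $\Pi_{11}$, within the ball $c(1-\mu)B+\cB(\pi_{11})$. Put $A=T_{11}-c(1-\mu)B$. Declare an error if some choice has no candidate.

Let $L_i$ be the number of candidates. Its mean is
\[
m_i=e^{-nR_i}\big(\pi_i/((1+2\eta)\sigma_i)\big)^{n/2}\to\infty,
\]
even conditionally on the lattices. Siegel's theorem gives $\E L_i(L_i-1)=m_i^2$, so $\E|L_i/m_i-1|\le m_i^{-1/2}$.

Replace the selection weights $1/L_i$ by $1/m_i$, in the order $i=11,21,22$. Each weight already replaced has total mass one on average, given the lattices. Hence the joint law changes by at most $\sum_i m_i^{-1/2}$ in total variation. Averaging over the translates shows that, under the new law, $T_{22}$, $T_{21}$ and $A$ are independent and uniform in $\cB(\pi_{22})$, $\cB(\pi_{21})$ and $\cB(\pi_{11})$. They are also independent of the lattices and of the thinning of all other points. We analyze decoding under this law.

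\emph{Decoding.} Receiver 2 decodes $T_{22}$ from $\mu aY_2$. It then decodes $T_{21}$ from $(\mu bP_B/v)(Y_2-X_2)$. Receiver 1 decodes $T=T_{21}+T_{22}$, which lies in a known translate of $\Lambda$, from $\mu Y_1$. It then decodes $T_{11}$ from $c(Y_1-T)$. Three of the four estimation errors are
\begin{align*}
\mu aY_2-T_{22}&=\mu a(bX_1+Z_2)-(1-\mu)T_{22},\\
\mu Y_1-T&=\mu(A+Z_1)-(1-\mu)T_{22},\\
c(Y_1-T)-T_{11}&=cZ_1-(1-c)A.
\end{align*}
Since $(1-\mu)a^2P_2=\mu N$, their squared norms divided by $n$ converge in probability to $\sigma_{22}$, $\sigma_{22}$ and $\sigma_{11}$. For the estimate of $T_{21}$ the limit is $\mu^2P_B(1-d/v)=\sigma_{21}$.

Each decoder looks for a unique admissible point within distance $\sqrt{n(1+\eta)\sigma_i}$ of its estimate. The true point qualifies with probability tending to one. By Siegel's theorem, the expected number of other qualifying points is $((1+\eta)/(1+2\eta))^{n/2}\to0$.

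Finally, send $X_1=0$ on the event $|A+B|^2>n(P_1+\eta)$, whose probability vanishes, and fix a good realization of all random choices. This gives a code with powers $(P_1+\eta,P_2)$. By time sharing, $C_3$ is concave and hence continuous in $P_1>0$. Let $\eta\to0$.
\end{IEEEproof}

\subsection{Sum capacity with three messages}
\begin{theorem}\label{thm:three}
Under the assumptions of Theorem~\ref{thm:ach}, if also
\begin{equation}\label{eq:three}
t\ge135(1+p),
\end{equation}
then $C_3=R_{AL}$.
\end{theorem}

The proof adds two upper bounds. For the strategy above, one decreases with $P_A$ and the other increases. If $X_2$ were Gaussian, Costa's entropy power inequality \cite{CostaEPI} would combine them. For an arbitrary $X_2$ we need a genie. It tells receiver 1 the center of a cluster containing the codeword of transmitter 1, and it is chosen according to the code.

Let $\gamma_s=\mathcal N(0,sI_n)$, and let $(\Gamma_w)_{w\ge0}$ be a standard Brownian motion in $\mathbb R^n$. If $X$ has density $f$, write $\rho_X=-\nabla\ln f(X)$. We use the following standard facts, with $X$ of finite second moment and independent of $\Gamma$.
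\begin{itemize}
\item The inequalities of Talagrand and Gross \cite{Tal,Gross}: with $\mathsf W_2$ the quadratic Wasserstein distance,
\begin{equation}\label{eq:TG}
\mathsf W_2^2(X,\gamma_s)\le2sD(X\|\gamma_s)\le\|X-s\rho_X\|^2.
\end{equation}
\item De Bruijn's identity $\frac{d}{dw}h(X_w)=\frac12\|\rho_{X_w}\|^2$ for $X_w=X+\Gamma_w$. Equivalently,
\begin{equation}\label{eq:dB}
\frac{d}{dw}D(X_w\|\gamma_{s+w})=-\frac{\|X_w-(s+w)\rho_{X_w}\|^2}{2(s+w)^2}.
\end{equation}
With (\ref{eq:TG}) this gives
\begin{equation}\label{eq:contr}
D(X_w\|\gamma_{1+w})\le D(X\|\gamma_1)/(1+w).
\end{equation}
\item The score identities
\begin{equation}\label{eq:score}
\rho_{X_w}=\E[\Gamma_w|X_w]/w=\E[\rho_X|X_w].
\end{equation}
The second requires $\|\rho_X\|<\infty$, and holds with any independent summand in place of $\Gamma_w$.
\item The I-MMSE identity \cite{GSV}: the derivative in $x$ of $I(X;\sqrt xX+\Gamma_1)$ is half the minimum mean square error of $X$ given the output. This mutual information is concave in $x$. Both statements also hold conditionally.
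\end{itemize}

The first lemma improves Gross's inequality for sub-Gaussian laws. An improvement of this form under a Poincar\'e inequality is due to \cite{FIL}.

\begin{lemma}\label{lem:sg}
Let $X$ have a smooth positive density, with $\cI=\|X-s\rho_X\|^2<\infty$. If $\E e^{\lambda\cdot X}\le e^{25s|\lambda|^2/2}$ for all $\lambda\in\mathbb R^n$, then $2sD(X\|\gamma_s)\le0.99\,\cI$.
\end{lemma}
\begin{IEEEproof}
Rescale to $s=1$. By (\ref{eq:TG}), there is a coupling $X=G+H$ with $G\sim\gamma_1$ and $\|H\|^2\le\cI$. H\"older's inequality with exponents $6/5$ and $6$ gives $\E e^{\lambda\cdot H}\le e^{18|\lambda|^2}$.

Let $\psi(x)=I(H;O_x)$, where $O_x=\sqrt xH+\Gamma_1$. Applying the Donsker--Varadhan inequality to linear functions under each posterior gives $\|\E[H|O_x]\|^2\le72\psi(x)$. By I-MMSE, $\psi'\ge\frac12\|H\|^2-36\psi$. Therefore
\[
\psi(1/40)\ge\|H\|^2(1-e^{-0.9})/72.
\]

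Add independent Gaussian noises of variances $6$ and $40$ to $G$ and $H$, obtaining $\tilde G$ and $\tilde H$. Applying (\ref{eq:contr}) conditionally on $\tilde H$ gives
\[
I(\tilde G;\tilde H)\le\tfrac17I(G;\tilde H)\le\tfrac17\psi(1/40).
\]
Also $D(\tilde H\|\gamma_{40})=\|H\|^2/80-\psi(1/40)$. By data processing,
\begin{align*}
2D(X+\Gamma_{46}\|\gamma_{47})
&\le2I(\tilde G;\tilde H)+2D(\tilde H\|\gamma_{40})\\
&\le\Big(\frac1{40}-\frac{1-e^{-0.9}}{42}\Big)\|H\|^2\le0.011\,\cI.
\end{align*}
By (\ref{eq:score}), $X_w-(1+w)\rho_{X_w}=\E[X-\rho_X|X_w]$, whose squared norm is at most $\cI$. Integrating (\ref{eq:dB}) over $[0,46]$ gives $2D(X\|\gamma_1)\le(\frac{46}{47}+0.011)\cI\le0.99\,\cI$.
\end{IEEEproof}

Now fix a code and put $U=W_{21}$. The error probability of each receiver depends only on its own noise. We may therefore take $\Gamma$ independent of the messages and of $Z_1$, with $\Gamma_1=Z_2$. Define
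\[
V_w=bX_1+\Gamma_w,\qquad s_w=p+w,
\]
so that $Y_2=V_1+X_2$. For $w>0$, let $\rho_w$ be minus the gradient of the log-density of $V_w$ given $U$, evaluated at $V_w$. Put
\begin{align*}
M_w&=V_w-s_w\rho_w,\qquad j(w)=s_w^2\|\rho_w\|^2-ns_w,\\
g(w)&=h(V_w|U)-\tfrac n2\ln(2\pi es_w),\\
F(w)&=g(w)+j(1)/(2s_w).
\end{align*}
If $X_1$ given $U$ were white Gaussian with variance $P_A$, then $M_w$ would be the conditional mean of $V_w$, and $j$ and $g$ would vanish.

By (\ref{eq:score}), $\E[M_w|U,V_{w'}]=M_{w'}$ for $w\le w'$. Since $\E[V_w\cdot\rho_w]=n$, we have $\|M_w\|^2=\|bX_1\|^2-np+j(w)$. Hence
\begin{equation}\label{eq:mart}
\|M_w-M_{w'}\|^2=j(w)-j(w'),\qquad w\le w',
\end{equation}
and $j$ is nonincreasing. De Bruijn's identity gives $F'(w)=(j(w)-j(1))/(2s_w^2)$. Thus $F$ is nondecreasing on $(0,1]$ and nonincreasing on $[1,\infty)$.

The next lemma constructs the genie. A map $\phi$ on $\mathbb R^n$ is \emph{monotone} if $(\phi(y)-\phi(y'))\cdot(y-y')\ge0$ for all $y,y'$.

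\begin{lemma}\label{lem:genie}
For each $\ell\ge1$ there is a vector $\Theta$, generated from $(U,V_\ell)$ with fresh randomness, with the following properties. The map $\phi_U(y)=\E[\Theta|U,V_\ell=y]$ is continuous and monotone. The number $\cE=\|M_1-\Theta\|^2$ is finite, and:
\begin{enumerate}
\item[(a)] $\|\phi_U(V_\ell)-\Theta\|^2\le\cE$, and $\|M_w-\Theta\|^2\le\cE$ for $1\le w\le\ell$;
\item[(b)] $\|V_w-\Theta\|^2\le ns_w+\cE-j(1)$ for $0\le w\le\ell$;
\item[(c)] $I(\Theta;V_\ell|U)\le F(\ell)-\cE/(270s_\ell)$;
\item[(d)] $D_w:=D(V_w-\Theta\|\gamma_{s_w}|U,\Theta)\le\cE/(2s_w)$ for $1\le w\le\ell$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
We take $\Theta$ to be the output of an optimal rate-distortion test channel. Fix a value of $U$, and let $f$ be the conditional density of $V_\ell$, a finite Gaussian mixture. Put $s=s_\ell$, $\tau=25s$ and $k_\theta(y)=e^{-|y-\theta|^2/(2\tau)}$. Choose a probability measure $Q$ maximizing $\int f\ln k$, where $k=\int k_\theta\,Q(d\theta)$. A maximizer over subprobability measures exists by vague compactness and Fatou's lemma, and by scaling it has mass one.

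Perturbing $Q$ toward a point mass gives
\begin{equation}\label{eq:kkt}
\textstyle\int fk_\theta/k\le1\quad\text{for all }\theta.
\end{equation}
Integrating against $Q$ shows that equality holds for $Q$-almost every $\theta$. Give $(V_\ell,\Theta)$ the law $(fk_\theta/k)(y)\,dy\,Q(d\theta)$. Using (\ref{eq:kkt}) at $\theta+\tau\lambda$, we get
\begin{equation}\label{eq:subg}
\E\big[e^{\lambda\cdot(V_\ell-\Theta)}\,\big|\,U,\Theta\big]\le e^{\tau|\lambda|^2/2}.
\end{equation}

We have $\phi_U(y)=y+\tau\nabla\ln k(y)$. Its Jacobian is the conditional covariance of $\Theta$ divided by $\tau$, so $\phi_U$ is monotone. Jensen's inequality gives
\[
\E[\,|\Theta-y|^2\mid U,V_\ell=y]\le-2\tau\ln k(y)=O(1+|y|^2).
\]
So all second moments below are finite, and integration by parts is valid.

(a) Write $\phi=\phi_U(V_\ell)$, $K=\|M_\ell-\Theta\|^2$ and $K_0=\|\phi-\Theta\|^2$. Then $K=\|M_\ell-\phi\|^2+K_0\ge K_0$. Given $(U,V_\ell)$, the vector $M_w-M_\ell$ has mean zero and is independent of $\Theta$. So (\ref{eq:mart}) gives $\|M_w-\Theta\|^2=j(w)-j(\ell)+K$. In particular,
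\begin{equation}\label{eq:E}
\cE=j(1)-j(\ell)+K,
\end{equation}
and (a) follows.

(b) Integration by parts gives $\E[\rho_\ell\cdot(V_\ell-\Theta)]=n-K_0/\tau$. Expanding $K=\|V_\ell-\Theta-s\rho_\ell\|^2$ then gives the case $w=\ell$ of
\begin{equation}\label{eq:dist}
\|V_w-\Theta\|^2=ns_w+K-j(\ell)-2s_wK_0/\tau.
\end{equation}
For $0\le w<\ell$, expand $\|(V_\ell-\Theta)-(\Gamma_\ell-\Gamma_w)\|^2$ and use $\E[\Gamma_\ell-\Gamma_w|U,V_\ell,\Theta]=(\ell-w)\rho_\ell$. This again gives (\ref{eq:dist}), and (b) follows from (\ref{eq:E}).

(c) Writing $h(V_w|U,\Theta)$ in terms of $D_w$, we have
\begin{equation}\label{eq:id}
I(\Theta;V_w|U)=g(w)+D_w-\frac{\|V_w-\Theta\|^2-ns_w}{2s_w}.
\end{equation}
Minus the gradient of the log-density of $V_\ell$ given $(U,\Theta)$ is $\rho_\ell+(\phi-\Theta)/\tau$. So the quantity $\cI$ of Lemma~\ref{lem:sg} for $V_\ell-\Theta$, averaged over $(U,\Theta)$, equals
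\[
\big\|M_\ell-\phi+\tfrac{24}{25}(\phi-\Theta)\big\|^2=K-0.0784K_0.
\]
By (\ref{eq:subg}) and Lemma~\ref{lem:sg}, $2sD_\ell\le0.99(K-0.0784K_0)$. Substituting this and (\ref{eq:dist}) in (\ref{eq:id}) gives
\begin{align*}
2s[I(\Theta;V_\ell|U)-g(\ell)]&\le j(\ell)-0.01K+0.0024K_0\\
&\le j(\ell)-0.0076K\\
&\le j(1)-0.0076\,\cE.
\end{align*}
The last step uses (\ref{eq:E}) and $j(1)\ge j(\ell)$. Since $0.0038>1/270$, this proves (c).

(d) By data processing and (c), $I(\Theta;V_w|U)\le F(\ell)\le F(w)$. Insert this and (b) in (\ref{eq:id}).
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:three}]
We keep all four messages until the last step, because Theorem~\ref{thm:four} uses the same bounds. Take codes of sum rate $R$ with vanishing error probability. Fix $\ell\ge1$, and take $\Theta$ and $\cE$ from Lemma~\ref{lem:genie}. Put $D_*=D(V_1\|\gamma_v)$. Note that $P_B>0$ forces $b^2<1$.

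\emph{First bound.} Since $\|V_1\|^2\le nv$, Fano's inequality and data processing give
\begin{align}
nR_{21}-o(n)&\le h(V_1)-h(V_1|U)\nonumber\\
&\le\tfrac n2\ln(v/s_1)-D_*-g(1).\label{eq:R21}
\end{align}
Given $U$, receiver 1 can decode $W_{11}$ and $W_{12}$ and subtract $X_1$. Since $a^2\ge1$, it can then decode $W_{22}$ from $aX_2+Z_1$, as in \cite{KB}. Hence
\begin{align}
&n(R_{11}+R_{12}+R_{22})-o(n)\nonumber\\
&\quad\le h(bY_1|U)-h(bZ_1)\nonumber\\
&\quad\stackrel{(i)}{\le}I(\Theta;V_\ell|U)+h(bY_1-\Theta)-h(bZ_1)\nonumber\\
&\quad\stackrel{(ii)}{\le}F(1)-\frac{\cE}{270s_\ell}+\frac n2\ln\frac t{b^2}+\frac{\cE-j(1)}{2t}.\label{eq:rest}
\end{align}
Step $(i)$ uses the Markov chain $Y_1-V_\ell-\Theta$ given $U$. For step $(ii)$, note that $X_2$ and $Z_1$ are independent of $(X_1,\Theta)$, and that $t=p+b^2+a^2b^2P_2$. So Lemma~\ref{lem:genie}(b) at $w=0$ gives
\[
\|bY_1-\Theta-ab\,\E X_2\|^2\le nt+\cE-j(1).
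\]
Now use $h(X)\le\frac n2\ln(2\pi t)+\|X\|^2/(2t)$, Lemma~\ref{lem:genie}(c), and $F(\ell)\le F(1)$.

Put $\chi=1/(270s_\ell)-1/(2t)$. Adding (\ref{eq:R21}) and (\ref{eq:rest}) and using (\ref{eq:RAL2}), we obtain
\begin{multline}\label{eq:first}
n(R-R_{AL})\le\frac{j(1)}2\Big(\frac1{s_1}-\frac1t\Big)\\
-D_*-\chi\cE+o(n).
\end{multline}

\emph{Second bound.} Give $U$ and $X_2$ to receiver 1. Since $s_{b^2}=b^2N$,
\[
nR_{11}-o(n)\le h(X_1+Z_1|U)-h(Z_1)=\tfrac n2\ln N+g(b^2).
\]
Receiver 2 decodes $U$ and $W_{22}$, so
\begin{align*}
&n(R_{21}+R_{22}+R_{12})-o(n)\\
&\quad\le h(Y_2)-h(V_1|U)+H(W_{12}|Y_2,U)\\
&\quad\le\frac n2\ln\frac{v+P_2}{s_1}-g(1)+H(W_{12}|Y_2,U).
\end{align*}
Adding these and using $F(b^2)\le F(1)$ gives
\begin{multline}\label{eq:second}
n(R-R_{AL})\le-\frac{j(1)}2\Big(\frac1{s_{b^2}}-\frac1{s_1}\Big)\\
+H(W_{12}|Y_2,U)+o(n).
\end{multline}

\emph{Combination.} Since $s_{b^2}<s_1<t$,
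\begin{equation}\label{eq:omega}
0<\omega:=\frac{1/s_1-1/t}{1/s_{b^2}-1/s_1}\le\frac{a^2b^2v}{1-b^2}.
\end{equation}
Add $\omega$ times (\ref{eq:second}) to (\ref{eq:first}). The terms in $j(1)$ cancel, leaving
\begin{multline}\label{eq:master}
(1+\omega)n(R-R_{AL})\\
\le\omega H(W_{12}|Y_2,U)-D_*-\chi\cE+o(n).
\end{multline}
If $W_{12}$ is absent, take $\ell=1$. Then $\chi\ge0$ by (\ref{eq:three}), so $R\le R_{AL}$. Theorem~\ref{thm:ach} gives equality.
\end{IEEEproof}

\subsection{Sum capacity with all four messages}
\begin{theorem}\label{thm:four}
If $a^2\ge1$ and (\ref{eq:region}) holds, then $(a,b)\in{\cal R}_1$ and
\[
C_{sum}=\frac12\ln\frac{a^2(1+b^2P_1)(1+b^2P_1+P_2)}{1-b^2+a^2b^2(1+b^2P_1)}.
\]
\end{theorem}

By (\ref{eq:master}), $W_{12}$ can help only if receiver 2 cannot decode it. This could happen because $W_{12}$ lies below the noise at receiver 2, or because it is aligned there with $W_{11}$. The next lemma covers every such possibility. It bounds what receiver 2 misses about $X_2$ by a linear function of the two penalties in (\ref{eq:master}). Linearity is what makes an exact result possible.

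\begin{lemma}\label{lem:decode}
Assume $d>0$. Take $\ell=4v^2-p$ in Lemma~\ref{lem:genie}, and put $\Delta=D_*+H(U|Y_2)$. If $Z'\sim\gamma_1$ is independent of everything else, then
\[
I(X_2;aX_2+Z'|Y_2,U)\le\frac{108a^2v^3}{d^2}(\Delta+\cE).
\]
\end{lemma}
\begin{IEEEproof}
We have $s_\ell=4v^2$, and $\ell\ge1+v$ because $p<v$. For $1\le w\le1+v$, define
\begin{gather*}
v_w=q+w=s_w+d,\\
S_w=V_w+\frac{v_w}{v}X_2,\qquad \xi_w=V_w-v_w\rho_w.
\end{gather*}
Thus $S_1=Y_2$. For a random vector $T$, write $\hat T=\E[T|S_w,U]$ and $\|T\|_w=\|T-\hat T\|$. This is a seminorm. We first show that $\xi_w$ can be estimated from $(S_w,U)$. We then show that $V_w$, and hence $X_2$, can be estimated from $\xi_w$.

\emph{Step 1.} We claim that
\begin{equation}\label{eq:step1}
\int_1^{1+v}\frac{\|\xi_w\|_w^2}{v_w^2}\,dw\le2\Delta.
\end{equation}
The calculation is a variant of Verd\'u's mismatched estimation identity \cite{Verdu}. Let $f_w$ be the density of $S_w$ given $U$. Let $f_w^\circ$ be the density obtained when $V_w$ is replaced by an independent $\gamma_{v_w}$ vector. By data processing,
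\[
\Phi(w):=D(V_w\|\gamma_{v_w}|U)-\E D(f_w\|f_w^\circ)\ge0.
\]
Moreover,
\[
\Phi(1)\le I(U;V_1)+D_*-I(U;Y_2)\le\Delta.
\]

Let $m(y)$ and $m^\circ(y)$ be the conditional means of $X_2$ given the output $y$ in the two models, the first also given $U$. Both densities are finite Gaussian mixtures, so we may differentiate under the integral and integrate by parts. They satisfy
\[
\partial_wf_w=\tfrac12\nabla^2f_w-\nabla\cdot(f_wm/v)
\]
and the same equation with $f_w^\circ,m^\circ$, where $\nabla^2$ is the Laplacian. Put $\delta=(m-m^\circ)(S_w)/v$. At the point $S_w$, the score identities give
\[
-\nabla\ln f_w=\hat\rho_w,\qquad-\nabla\ln f_w^\circ=\hat V_w/v_w+\delta.
\]
So $r:=\nabla\ln(f_w/f_w^\circ)(S_w)=\hat\xi_w/v_w+\delta$, and
\[
\frac{d}{dw}\E D(f_w\|f_w^\circ)=-\frac{\|r\|^2}2+\E[\delta\cdot r]
=\frac{\|\delta\|^2}2-\frac{\|\hat\xi_w\|^2}{2v_w^2}.
\]
By (\ref{eq:dB}), the first term of $\Phi$ has derivative $-\|\xi_w\|^2/(2v_w^2)$. Hence $\Phi'(w)\le-\|\xi_w\|_w^2/(2v_w^2)$, which proves (\ref{eq:step1}).

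\emph{Step 2.} Fix $w$ and put $\kappa=d/s_w$. Then
\begin{equation}\label{eq:xi}
\xi_w=(1+\kappa)M_w-\kappa V_w.
\end{equation}
We claim that
\begin{equation}\label{eq:step2}
\|M_w\|_w\le2\|\xi_w\|_w+6(1+\kappa)\sqrt\cE.
\end{equation}
The idea is to reflect $V_w$ through its cluster center and use the symmetry of the Gaussian law.

Since $4\kappa^2s_w\le4d^2<s_\ell$, we can take an independent $Z^*\sim\gamma_{s_\ell-4\kappa^2s_w}$ and set
\[
V^*=\Theta-2\kappa(V_w-\Theta)+Z^*.
\]
Consider conditional laws given $(U,\Theta)$. By Lemma~\ref{lem:genie}(d) and (\ref{eq:TG}), the root mean square $\mathsf W_2$ distance to $\gamma_{s_\ell}$ is at most $2\kappa\sqrt\cE$ for $V^*-\Theta$. It is at most $\sqrt\cE$ for $V_\ell-\Theta$. Gluing the couplings gives a vector $\tilde V$ such that $(U,\Theta,\tilde V)$ has the law of $(U,\Theta,V_\ell)$ and
\[
\|\tilde V-V^*\|\le(2\kappa+1)\sqrt\cE.
\]
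Put $\tilde\phi=\phi_U(\tilde V)$. Lemma~\ref{lem:genie}(a) gives $\|\tilde\phi-\Theta\|\le\sqrt\cE$. By (\ref{eq:xi}),
\begin{multline*}
\tilde V+\tilde\phi-(2\xi_w+Z^*)\\
=(\tilde V-V^*)+(\tilde\phi-\Theta)+2(1+\kappa)(\Theta-M_w).
\end{multline*}
The right side has norm at most $4(1+\kappa)\sqrt\cE$.

Minty's theorem \cite{Minty} states that $y\mapsto y+\phi(y)$ is a bijection of $\mathbb R^n$ when $\phi$ is continuous and monotone. So we may define $J_U$ by $J_U(y+\phi_U(y))=\phi_U(y)$. Monotonicity makes $J_U$ 1-Lipschitz. Therefore
\[
\|J_U(2\hat\xi_w+Z^*)-\tilde\phi\|\le2\|\xi_w\|_w+4(1+\kappa)\sqrt\cE.
\]
Also $\|\tilde\phi-M_w\|\le2\sqrt\cE$. The vector $J_U(2\hat\xi_w+Z^*)$ is an estimate of $M_w$ based on $(S_w,U)$ and independent randomness. Its error is thus at least $\|M_w\|_w$, and (\ref{eq:step2}) follows.

\emph{Step 3.} By (\ref{eq:xi}) and (\ref{eq:step2}),
\[
\|V_w\|_w\le\frac{1+\kappa}{\kappa}\Big(3\|\xi_w\|_w+6(1+\kappa)\sqrt\cE\Big).
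\]
Here $(1+\kappa)/\kappa=v_w/d$ and $1+\kappa=v_w/s_w$. Also $\|X_2\|_w=(v/v_w)\|V_w\|_w$ and $v_w\le2v$. Hence
\begin{align*}
\|X_2\|_w^2&\le\frac{36v^4}{d^2}\Big(\frac{\|\xi_w\|_w}{v_w}+\frac{2\sqrt\cE}{s_w}\Big)^2\\
&\le\frac{108v^4}{d^2}\Big(\frac{\|\xi_w\|_w^2}{v_w^2}+\frac{2\cE}{s_w^2}\Big).
\end{align*}

Let $\iota(x)=I(X_2;\sqrt xX_2+Z'|Y_2,U)$. The increment
\[
S_w-Y_2=\frac{w-1}{v}X_2+\Gamma_w-\Gamma_1
\]
is such an observation, with $x=(w-1)/v^2$. Together with $Y_2$ it determines $S_w$. So I-MMSE, (\ref{eq:step1}) and $\int_1^\infty s_w^{-2}dw\le1$ give
\[
\iota(1/v)\le\frac1{2v^2}\int_1^{1+v}\|X_2\|_w^2\,dw\le\frac{108v^2}{d^2}(\Delta+\cE).
\]
Finally, $\iota$ is concave and $\iota(0)=0$, so $\iota(a^2)\le a^2v\,\iota(1/v)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:four}]
The first condition in (\ref{eq:region}) is equivalent to $b\neq0$ and
\begin{equation}\label{eq:q}
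q\ge500a^2|b|v^3.
\end{equation}
It implies $|b|\le1/(500a^2)$ and $p\le a^2b^2v\le q/250000$. In particular,
\begin{equation}\label{eq:d}
d\ge q/2,\qquad(1-b^2)d^2\ge0.99q^2.
\end{equation}
The second condition gives $t\ge1080v^2$. Since $a^2b^2\le1$, it also gives $\mu\ge1/2$. So $\mu P_B\ge P_1/4\ge125a^2v^3$, and (\ref{eq:ach}) holds. Thus $C_{sum}\ge R_{AL}$. Condition (\ref{eq:three}) holds as well.

For the converse, use (\ref{eq:master}) with $s_\ell=4v^2$. Then $\chi\ge1/(2160v^2)$. Receiver 1 decodes $W_{12}$ from a degraded version of $aX_2+Z_1$. Hence Fano's inequality gives
\[
H(W_{12}|Y_2,U)\le I(X_2;aX_2+Z'|Y_2,U)+o(n).
\]
It also gives $H(U|Y_2)=o(n)$. By Lemma~\ref{lem:decode}, (\ref{eq:omega}), (\ref{eq:q}) and (\ref{eq:d}),
\begin{align*}
\omega H(W_{12}|Y_2,U)&\le\frac{108a^4b^2v^4}{(1-b^2)d^2}(D_*+\cE)+o(n)\\
&\le\frac{108}{247500\,v^2}(D_*+\cE)+o(n)\\
&\le D_*+\chi\cE+o(n).
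\end{align*}
The right side of (\ref{eq:master}) is therefore at most $o(n)$, and $R\le R_{AL}$.
\end{IEEEproof}

\begin{remark}
The strategy aligns interference at one receiver only, and each transmitter scales its own lattice to achieve this. That is why the result depends neither on the sign of $ab$ nor on whether $ab$ is rational.
\end{remark}

\subsection{Comparison with earlier bounds}\label{sec:compare}
From (\ref{eq:par}) and (\ref{eq:RAL2}),
\begin{align}
R_{AL}-R_{MAC,1}&=\frac12\ln\frac{1+d/(1+p)}{1+d/t},\label{eq:gain}\\
C_U^C-R_{AL}&=\tfrac12\ln(1+p)+\tfrac12\ln(1+d/t).\label{eq:cost}
\end{align}
Both are strictly positive under the assumptions of Theorem~\ref{thm:three} or Theorem~\ref{thm:four}.

Equation (\ref{eq:cost}) answers our question on the set (\ref{eq:region}). Its first term is the rate that $W_{21}$ loses because $A$ acts as noise at receiver 2. Its second term is the rate that the other messages lose because the power $P_B$ is spent on $W_{21}$.

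On this set, $p\le1/250000$ and $d/t\le1/4320$. So the total cost is below $2\times10^{-4}$ bit, and the gain over $R_{MAC,1}$ is within that amount of $\frac12\ln(1+q)$. For any $a^2\ge1$ and $q>0$, the conditions (\ref{eq:region}) hold with $b^2=q/P_1$ once $P_1$, and then $P_2$, are large enough. The gain is therefore unbounded.

\begin{remark}
The Gaussian rate splitting schemes of \cite{SB} are limited to $R_{MAC,1}$. This rate is concave in $(P_1,P_2)$, so time sharing with power control does not improve it. All these schemes are thus strictly suboptimal under the assumptions of Theorem~\ref{thm:three}.
\end{remark}

\section{Sum capacity in Region ${\cal R}_2$ and in a second part of ${\cal R}_1$}\label{sec:sym}
Renumbering both the transmitters and the receivers replaces $(a,b,P_1,P_2)$ by $(b,a,P_2,P_1)$. Renumbering only the transmitters, and taking $aX_2$ and $bX_1$ as the inputs, replaces it by $(1/b,1/a,a^2P_2,b^2P_1)$. Neither operation changes $C_{sum}$. Theorem~\ref{thm:four} therefore has the following two consequences.

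\begin{theorem}
Let $u=1+a^2P_2$. If $b^2\ge1$, $|a|P_2\ge500b^2u^3$ and $a^2b^2P_1\ge1080u^2$, then $(a,b)\in{\cal R}_2$ and
\[
C_{sum}=\frac12\ln\frac{b^2u(u+P_1)}{1-a^2+a^2b^2u}.
\]
\end{theorem}

\begin{theorem}
Let $u=1+P_2$. If $b^2\le1$, $|a|b^2P_2\ge500u^3$ and $P_1\ge1080a^2u^2$, then $(a,b)\in{\cal R}_1$ and
\[
C_{sum}=\frac12\ln\frac{a^2u(u+b^2P_1)}{u+b^2(a^2-1)}.
\]
\end{theorem}

Applying both operations gives a second part of ${\cal R}_2$.

\section{Numerical Results}
Take $a^2=1.25$, $b^2=0.1$, $P_1=30$ and $P_2=1600$. Then $v=4$, $P_A=4$, $p=0.4$ and $t=200.5$, so Theorem~\ref{thm:three} applies. In bits,
\[
R_{MAC,1}\approx5.494,\quad C_3\approx6.242,\quad C_U^C\approx6.494.
\]
Alignment gains $0.748$ bit of the one bit allowed by $C_U^C$. This point lies outside (\ref{eq:region}), so for four messages we conclude only that $C_3\le C_{sum}\le C_U^C$.

Now take $a^2=2$, $b=10^{-4}$, $P_1=10^8$ and $P_2=3\times10^{11}$. Both inequalities in (\ref{eq:region}) are strict, so Theorem~\ref{thm:four} gives $C_{sum}$ in a neighborhood of this point. Here $C_{sum}$ exceeds $R_{MAC,1}$ by about $0.4999$ bit.

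\section{Conclusions}
We determined the sum capacity of the Gaussian X channel on the set (\ref{eq:region}) and on its three symmetric images. There it is achieved by lattice alignment with dirty paper coding, and it strictly exceeds the multiple access rate. With three messages, the same formula holds under (\ref{eq:ach}) and (\ref{eq:three}), which allow moderate powers. The very high powers in (\ref{eq:region}) come from the constants in Lemmas~\ref{lem:genie} and~\ref{lem:decode}. How far the four-message result extends toward moderate powers remains open.

\end{document}
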